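# Closed-loop meta-solving and its application to incompressible flow with polylogarithmically many solver sweeps

Claude

*Autonomous unpublished manuscript*

## Abstract

An incompressible flow simulation solves a pressure Poisson equation at every time step. Experiments indicate that a few relaxation sweeps suffice when the initial guess is learned together with the solver. However, each inexact solution changes both the next equation and the next guess, and such simulations can diverge. In this paper, we determine how much an initial guess can achieve in this closed loop. We construct a guess from pointwise moving averages of past pressures and prove that it is stable for the nonlinear dynamics, uniformly in the mesh size $h$. For time-analytic pressures and a time step proportional to $h$, it needs $O(\log^2(1/h))$ Chebyshev sweeps per step on periodic grids and $O(\log^3(1/h))$ on general domains. The count on periodic grids is optimal: the best error of any stable simulator that communicates over $k$ cells per step is $\exp(-\Theta(\sqrt k))$. In contrast, a supervised linear predictor using a fixed number $l\ge2$ of past pressures is unstable unless the number of sweeps is at least of order $1/h$.

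## 1 INTRODUCTION

Many simulations spend most of their time on a long sequence of nearly identical linear systems. The standard example is incompressible flow, where each time step requires a Poisson solve for the pressure. On a mesh of size $h$, reducing the error by a constant factor takes order $h^{-2}$ Jacobi sweeps or order $h^{-1}$ Chebyshev sweeps in the worst case. It is natural to ask how much of this work can be avoided by using earlier solutions.

Many methods use earlier solutions to form an initial guess, by projection (Fischer (1998); Guido et al. (2024)), extrapolation (Austin et al. (2021)), or learning (Sambharya et al. (2024)). Our starting point is the gradient-based meta-solving of Arisaka & Li (2021), where the map producing the guess, called the meta-solver, is trained through the solver. In their channel flow with four SOR sweeps per step, this is about 50 times more accurate than supervised learning. Several of their other configurations diverge.

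Their theory concerns independent Poisson equations and does not cover this experiment. In a simulation, the error left by the solver enters the velocity, hence the next equation, and it also enters the data from which the next guess is formed. Three questions therefore remain. Can a guess make very few sweeps sufficient as the mesh is refined? What is the smallest possible number? Does supervised prediction achieve it?

In this paper, we answer these questions. Theorem 1 proves nonlinear stability and accuracy for an explicit meta-solver that, after a start-up phase, exchanges no information between grid points. It reduces the number of sweeps from a power of $1/h$ to a power of $\log(1/h)$ (Corollary 2). Theorem 3 shows that on periodic grids no stable local method, learned or classical, improves this count by more than a constant factor. Proposition 4 shows that supervised linear prediction needs exponentially more sweeps.

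## 2 CLOSED-LOOP META-SOLVING

In this section, we formulate the problem, present the algorithm, and compare it with earlier methods.

### 2.1 GENERAL FORMULATION

Let $\mathcal V$ and $\mathcal Q$ be finite-dimensional real Hilbert spaces of velocities and pressures, and let $G:\mathcal Q\to\mathcal V$ be a discrete gradient. We fix a linear left inverse $J$ of $G$ with $\|J\|\le1$. Then $A=G^*G\succeq I$, and $P=I-GA^{-1}G^*$ is the orthogonal projection onto divergence-free velocities. We set $\chi=0$ if $J=A^{-1}G^*$ and $\chi=1$ otherwise, so that $\|JP\|\le\chi$. The time step is $\delta$, the final time is $T=N\delta$, and $F:\mathcal V\to\mathcal V$ contains the convective and viscous terms.

**Definition 1** (Speed of a solver). *A solver for $Ap=y$ with initial guess $\theta$ has speed $c$ if it is of the form*
$$\Phi(y;\theta)=\theta+(A+X)^{-1}(y-A\theta),\qquad X=X^*,\quad 0\preceq X\preceq(c\delta)^{-2}I .$$

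An exact solver has $X=0$. Given $\hat v^0$ and forces $\hat f^n$, the simulation is the projection method
$$w^n=\hat v^n+\delta(F(\hat v^n)+\hat f^n),\qquad \hat p^n=\Phi(G^*w^n/\delta;\theta^n),\qquad \hat v^{n+1}=w^n-\delta G\hat p^n, \tag{1}$$
where a meta-solver forms $\theta^n$ from quantities already computed. Definition 1 gives
$$G^*\hat v^{n+1}=\delta X(\hat p^n-\theta^n). \tag{2}$$
A *reference flow* $(v^n,p^n,f^n)$ is a run with exact solves:
$$G^*v^n=0,\qquad v^{n+1}=v^n+\delta(F(v^n)+f^n-Gp^n). \tag{3}$$

**Definition 2** (Energy stability). *A reference flow is $(L,r)$-stable, where $L\ge1$, if for all $n$ and all $\|e\|\le r$, the vector $R=F(v^n+e)-F(v^n)$ satisfies*
$$\|e+\delta R\|^2+\frac{\delta}{L}\|JR\|^2\le(1+L\delta)\|e\|^2 . \tag{4}$$

The claims in the following examples are proved in Appendix A. The dimension is $d\in\{2,3\}$.

**Example 1** (Solvers). Let $\bar\lambda\ge\|A\|$. With $k$ damped Jacobi (Richardson) sweeps, the error is multiplied by $E(A)$, where $E(\lambda)=(1-\lambda/\bar\lambda)^k$. By $k$ Chebyshev sweeps we mean the solver with the degree-$k$ error polynomial
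$$E(\bar\lambda\sin^2\phi)=\left(\frac{\sin((k+1)\phi)}{(k+1)\sin\phi}\right)^2 .$$
Their speeds are $\sqrt k/(\delta\sqrt{\bar\lambda})$ and $(k+1)/(\pi\delta\sqrt{\bar\lambda})$, respectively. Below we take $\bar\lambda\asymp h^{-2}$.

**Example 2** (Finite elements on general domains). Take any uniformly inf-sup stable conforming finite element pair on a quasi-uniform mesh of a bounded Lipschitz polytope. The walls may be no-slip or free-slip, and mass lumping is allowed. Let $F$ discretize $-(v\cdot\nabla)v+\nu\Delta v$, and suppose $\|v^n\|_{W^{1,\infty}}\le U$. There are $K$ and $L$, independent of $h,\delta,\nu$, such that the usual restriction for explicit schemes,
$$K\delta\le\nu\le\min\{1,\ h^2/(K\delta)\}, \tag{5}$$
implies $(L,h^{1+d/2})$-stability.

**Example 3** (Periodic finite differences). On the grid $(h\mathbb Z/\mathbb Z)^d$, let $G$ be the forward difference gradient on mean-zero functions, so that $A=-\Delta_h$. Let $F(v)=-\sum_jv_jD_jv+\nu\Delta_hv$ with centered differences $D_j$. Write $\|u\|_s=\|(I-\Delta_h)^{s/2}u\|_0$, where $\|\cdot\|_0$ is the root mean square, and give $\mathcal V$ and $\mathcal Q$ the norm $\|\cdot\|_3$. If $\|v^n\|_4\le U$, then (5) implies $(L,1)$-stability with $\chi=0$. Here $K$ and $L$ depend only on $U$.

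### 2.2 THE META-SOLVER

The meta-solver stores $m$ vectors $\mu_1,\dots,\mu_m\in\mathcal Q$. Each is an exponential moving average of what the preceding ones fail to predict. To *feed* it an input $u$ at rate $\alpha$ means to execute
$$x\leftarrow u;\qquad\text{for }j=1,\dots,m:\quad x\leftarrow x-\mu_j,\quad \mu_j\leftarrow\mu_j+\alpha x. \tag{6}$$

The averages must move slowly for stability, and slow averages need a long history. We therefore start with a fast rate and halve it repeatedly. Given $0<\Omega\le1/(8m\delta)$, set
$$n_i=32m^22^i,\qquad \alpha_i=8m/n_i,\qquad a_i=m\alpha_i/\delta .$$
Let $i_*$ be the largest index with $\alpha_{i_*}\ge2\Omega\delta$. Then
$$2m\Omega\le a_{i_*}<4m\Omega,\qquad n_{i_*}\delta\le4m/\Omega . \tag{7}$$
Stage $i<i_*$ consists of the steps $n_i\le n<n_{i+1}$, and stage $i_*$ consists of all later steps. The steps before $n_{i_*}$ form the *start-up*.

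---

**Algorithm 1:** Closed-loop meta-solving

**Require:** $m$, $\Omega$, and a solver $\Phi_i$ of speed $c_i$ for each stage

1. Run the steps $n<n_0$ of (1) with exact solves.
2. **For** $i=0,\dots,i_*$:
   - Set all $\mu_j=0$. Feed $A^{-1}G^*(F(\hat v^n)+\hat f^n)$ at rate $\alpha_i$ for $n_i/2\le n<n_i$. Then set $x=0$.
   - **For** each step $n<N$ of stage $i$:
     - Generate the guess $\theta^n=\sum_j\mu_j+(1-2m\alpha_i)x$.
     - Run (1) with $\Phi_i$, or with an exact solve if $i<i_*$ and $n=n_{i+1}-1$.
     - Feed $\hat p^n$ at rate $\alpha_i$.

---

Since (6) is linear, a stage can be initialized by feeding $G^*(F(\hat v^n)+\hat f^n)$ as it is computed and then applying $A^{-1}$ to the $m$ stored vectors. The algorithm thus stores $O(m)$ vectors and makes at most $32m^2+(m+1)(i_*+1)$ exact solves. None occurs after the last stage has been initialized.

### 2.3 RELATED WORKS IN THIS FORMULATION

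First, consider analyses of initial guesses. Guido et al. (2024) prove rapid decay of the prediction error for systems that depend analytically on time. Their sequence of systems is prescribed and their past solutions are exact. Arisaka & Li (2021; 2023) and Sambharya et al. (2024) analyze independently sampled tasks. These results do not include the feedback (2).

Next, consider the usual guess $\theta^n=\hat p^{n-1}$. It turns (2) into the artificial compressibility method of Chorin (1967), with compressibility $\delta^2X\preceq c^{-2}I$. Thus $c$ acts as a sound speed, and the classical compressibility error is of order $c^{-2}$. Ohwada & Asinari (2010) raise the order by Richardson extrapolation in the Mach number. Guermond & Minev (2015) reach any fixed order in time, with stability proved for the Stokes equations, by solving implicit systems of condition number $O(\delta h^{-2})$. To our knowledge, no earlier explicit local scheme has a proved error that decays faster than every power of its propagation speed.

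Lastly, several of our ingredients are classical. The recursion (6) is repeated exponential smoothing (Brown (1963)), and the bound on $X$ is a form of the multigrid smoothing property (Hackbusch (1985)). Destabilization by extrapolation is known for projection methods (Shen (1993)) and molecular dynamics (Kolafa (2004)), and Proposition 4 rests on the same mechanism. Our lower bound combines the domain-of-dependence argument of Courant et al. (1928) with the ill-conditioning of analytic continuation (Demanet & Townsend (2019)).

## 3 HOW MANY SWEEPS ARE NEEDED

### 3.1 THEORETICAL ANALYSIS

Write $\Delta_tp^n=p^{n+1}-p^n$. The following theorem is proved in Appendix B.

**Theorem 1** (Closed-loop guarantee). *There is an absolute constant $C_0$ with the following property. Let a reference flow be $(L,r)$-stable, let $L\le m\Omega\le1/(8\delta)$, and suppose that*
$$\|\Delta_t^jp^n\|\le B(\Omega\delta)^j\qquad(0\le j\le m+1,\ \ 0\le n<N-j). \tag{8}$$
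*Run Algorithm 1 with speeds*
$$c_i\ge C_0a_i\Big(1+\chi(i_*+1-i)\big(m+\sqrt{m\Omega T}\big)\Big). \tag{9}$$
*Then*
$$\max_{n\le N}\|\hat v^n-v^n\|\le5e^{LT}\Big(\|\hat v^0-v^0\|+\delta\sum_{n<N}\|\hat f^n-f^n\|+\sqrt T\,2^{-m}B\Big), \tag{10}$$
*provided the right-hand side is at most $r$.*

The amplification factor $5e^{LT}$ does not depend on the order $m$ or on the solver. Arbitrarily high order is therefore available without loss of stability.

We call a family of flows *analytic* if $\|\Delta_t^jp^n\|\le B\,j!\,(\gamma\delta)^j$ for all $j$, with $B$ and $\gamma$ independent of $h$. Then (8) holds with $\Omega=2\gamma m$. After the start-up, error $O(2^{-m})$ requires only speed $O(m^2)$ if $\chi=0$, and $O(m^3)$ in general.

### 3.2 APPLICATION: INCOMPRESSIBLE FLOW

In this section, $T$ is fixed and $h$ is small. The proofs are in Appendix C.

**Upper bounds.** Part (a) below compares with exact solves, as Arisaka & Li (2021) do. Part (b) compares with the differential equation.

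**Corollary 2** (Number of sweeps). *Algorithm 1 with $m\asymp\log(1/h)$ has the following guarantees, where sweeps are counted per step after the start-up.*

*(a) For an analytic family in Example 2 with unperturbed data, and any fixed $s$, the error is $O(h^s)$. This takes $O(\log^3(1/h))$ Chebyshev sweeps if $\delta\asymp h$, and one Jacobi sweep if $\delta\asymp h^2$.*

*(b) Let $(v,p)$ be a smooth solution of the forced incompressible Euler equations on the torus. Use Example 3 with $\nu=h$ and $\delta=\sigma h$, for a sufficiently small constant $\sigma$. Then $\hat v$ converges to $v$ at the rate $O(h)$ of the underlying scheme with $O(h^{-\varsigma})$ Chebyshev sweeps, for any fixed $\varsigma>0$. If $\|\partial_t^jp\|_{C^3}\le B\gamma^jj!$ for all $j$, then $O(\log^2(1/h))$ sweeps suffice.*

*With Jacobi sweeps, the Chebyshev counts are squared. In the analytic cases with $\delta\asymp h$, the entire Chebyshev run, including the start-up, uses $O(\log^2(1/h))$ exact solves and $O(h^{-1}\log^5(1/h))$ sweeps.*

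**Optimality.** Consider Example 3 with $\nu=h$ and $\delta=\sigma h$, where $\sigma$ is small enough for (5) with $U=1$. Let $\mathcal C$ be the class of reference flows with
$$v^0=0,\qquad \|v^n\|_4\le1,\qquad \|\Delta_t^jp^n\|_3\le j!\,\delta^j\quad\text{for all }j.$$
A *simulator* is any map from force sequences to velocity sequences.

- It is *$k$-local* if $\hat v^N(x)$ is unaffected by changing forces $\hat f^n(y)$ with $n\delta\ge T/2$ and $\operatorname{dist}(x,y)>kh(N-n)$.
- It is *$(\epsilon,\Gamma)$-accurate* if, for every flow in $\mathcal C$ and every $\hat f$ with $\mathcal G:=\delta\sum_n\|\hat f^n-f^n\|_3\le1/(2\Gamma)$, we have $\max_n\|\hat v^n-v^n\|_3\le\epsilon+\Gamma\mathcal G$.

Locality permits arbitrary global computation before time $T/2$. It covers all explicit schemes, and all convolutional or recurrent networks of any size, whose receptive field grows by at most $k$ cells per step. Let $\epsilon^*(k)$ be the infimum of $\epsilon$ over $k$-local, $(\epsilon,\Gamma)$-accurate simulators.

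**Theorem 3** (Optimal error of local simulation). *Fix $\Gamma\ge5e^{LT}$. There is $C$, independent of $h$ and $k$, such that for $C\le k\le1/(Ch)$,*
$$e^{-C\sqrt k}\le\epsilon^*(k)\le e^{-\sqrt k/C}.$$
*Algorithm 1 with Chebyshev sweeps attains the upper bound.*

Thus $\Theta(\log^2(1/\epsilon))$ rounds of neighbor communication per step are necessary and sufficient. Up to a constant factor, choosing the initial guess is as powerful as redesigning the whole local simulator.

**Comparison with supervised learning.** Minimizing the prediction error without regard to the solver gives a very different result.

**Proposition 4** (Instability of supervised prediction). *Consider Example 3 under (5). Fix $l\ge2$ and a smooth function $p(t,x)$ whose time derivatives of orders $0,\dots,l$ are linearly independent. Let $\theta^n=\sum_{j=1}^l\omega_j\hat p^{n-j}$, where the scalars $\omega_j$ minimize the mean squared one-step prediction error on the grid samples of $p$. There is $C$ such that the following holds for small $h$. With at most $h^{-2}/C$ Jacobi sweeps or $h^{-1}/C$ Chebyshev sweeps, the linearization of (1) at rest has a mode that grows by a factor of at least $1+1/C$ per step.*

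## 4 CONCLUSION

We proved that an initial guess adapted to the solver makes polylogarithmically many sweeps per step sufficient for analytic incompressible flows, and that the count is optimal on periodic grids. Multigrid obtains its efficiency from coarse grids. Our result shows that, in a time-dependent simulation, pointwise memory can replace them at polylogarithmic cost.

The result has limits. The meta-solver is explicit, and we do not prove that gradient descent finds it. Definition 1 excludes nonsymmetric SOR, and Proposition 4 concerns linear predictors only. On domains with walls, regularity of the discrete flow is a hypothesis, and we do not know whether the exponent 3 can be lowered to 2.

## 5 REPRODUCIBILITY STATEMENT

All results are theoretical, and the appendices contain their proofs. We ran no experiments and did not optimize the constants.

## A DETAILS OF EXAMPLES

**Example 1.** An error polynomial with $0\le E<1$ on $(0,\bar\lambda]$ corresponds to $X(\lambda)=\lambda E/(1-E)$.

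For Jacobi sweeps, put $t=1-\lambda/\bar\lambda$. The inequality $1-t^k\ge kt^{k-1}(1-t)$ gives $X\le\beta:=\bar\lambda/k$.

For Chebyshev sweeps, put $q=k+1$ and take $0<\phi\le\pi/2$. The identity $q^2\csc^2(q\phi)=\sum_{j=0}^{q-1}\csc^2(\phi-j\pi/q)$ gives
$$\frac{\bar\lambda}{X}=\sum_{j=1}^{q-1}\csc^2(\phi-j\pi/q)\ge\frac{q^2}{\pi^2},$$
because one of these points $j\pi/q$ is within $\pi/q$ of $\phi$. Hence $X\le\beta:=\pi^2\bar\lambda/q^2$.

In both cases we also have $1-E\le25\lambda/\beta$. For Jacobi sweeps this follows from Bernoulli's inequality. For Chebyshev sweeps, $\sin(q\phi)/(q\sin\phi)$ is an average of numbers $\cos(j\phi)$ with $|j|<q$, so $1-E\le q^2\phi^2\le\pi^4\lambda/(4\beta)$. Consequently,
$$\lambda/\beta\le\lambda/X(\lambda)\le50\lambda/\beta\qquad\text{for }0<\lambda\le\beta/50. \tag{11}$$

**A common step for Examples 2 and 3.** In both examples we find $\mathsf D\ge0$, depending on $e$, and a constant $C\ge1$ such that
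$$
\begin{aligned}
2\langle e,R\rangle&\le C\|e\|^2-2\nu\mathsf D,\\
\|R\|^2&\le C\|e\|^2+C(1+\nu^2h^{-2})\mathsf D,\\
\|JR\|^2&\le C\|e\|^2+C\nu^2\mathsf D .
\end{aligned} \tag{12}
$$
With $K=2C$, condition (5) gives $\delta^2C(1+\nu^2h^{-2})\le\nu\delta$. Expanding $\|e+\delta R\|^2$ then proves (4) with $L=3C$.

**Example 2.** Here $\mathcal V$ consists of piecewise polynomial $H^1$ fields with zero normal trace, and $\mathcal Q$ consists of mean-zero functions. Both norms are uniformly equivalent to the $L^2$ norm. The operators are
$$\langle Gq,w\rangle=-\int q\,\nabla\cdot w,\qquad \langle F(v),w\rangle=-\int(v\cdot\nabla v)\cdot w-\nu\int\nabla v:\nabla w .$$
The inf-sup condition gives a linear right inverse $J^*$ of $G^*$ with $\|J^*q\|_{H^1}\le C\|q\|$. Rescaling the norm of $\mathcal Q$ by a constant makes $\|J\|\le1$.

Let $v=v^n$, $u=v+e$, and $\mathsf D=\int|\nabla e|^2$. If $\|e\|\le h^{1+d/2}$, the inverse inequality gives $\|u\|_{W^{1,\infty}}\le C$. We have
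$$\langle R,w\rangle=-\int(u\cdot\nabla e+e\cdot\nabla v)\cdot w-\nu\int\nabla e:\nabla w,$$
$$\int(u\cdot\nabla e)\cdot w=-\int(u\cdot\nabla w)\cdot e-\int(\nabla\cdot u)\,e\cdot w .$$
Taking $w=e$ proves the first line of (12). The inverse inequality $\|\nabla w\|_{L^2}\le Ch^{-1}\|w\|$ proves the second. The two identities also give $|\langle R,w\rangle|\le C(\|e\|+\nu\sqrt{\mathsf D})\|w\|_{H^1}$. Taking $w=J^*q$ proves the third.

**Example 3.** The symbol of $-\Delta_h$ is $\lambda(\xi)=4h^{-2}\sum_j\sin^2(\pi h\xi_j)$, where $|\xi_j|\le1/(2h)$. It is at least $16|\xi|^2$. Thus $J=A^{-1}G^*$ satisfies $\|J\|\le1$ and $\|Jw\|_3\le2\|w\|_2$.

Put $\langle\xi\rangle=(1+\lambda(\xi))^{1/2}$. Since $\sum_\xi\langle\xi\rangle^{-4}\le C$, the Fourier coefficients of any $u$ have $\ell^1$ norm at most $C\|u\|_2$. Subadditivity of $|\sin|$ gives $|\langle\xi\rangle-\langle\eta\rangle|\le\langle\xi-\eta\rangle$, with frequencies taken modulo $1/h$. Hence
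$$|\langle\xi\rangle^3-\langle\eta\rangle^3|\le C\big(\langle\xi-\eta\rangle^3+\langle\xi-\eta\rangle\langle\eta\rangle^2\big).$$
With $\mathcal M=(I-\Delta_h)^{3/2}$, Young's convolution inequality now yields
$$\|uw\|_s\le C\|u\|_s\|w\|_s\quad(s=2,3),\qquad \|\mathcal M(uw)-u\mathcal Mw\|_0\le C\|u\|_3\|w\|_2 .$$

Let $v=v^n$ and $u=v+e$ with $\|e\|_3\le1$. Let $\mathsf D=\sum_j\|D_j^+e\|_3^2$, where $D_j^+$ is the forward difference. Then
$$R=-\sum_j(u_jD_je+e_jD_jv)+\nu\Delta_he .$$
For $b=\mathcal Me$, the vector $\mathcal MR$ differs from $-\sum_ju_jD_jb+\nu\Delta_hb$ by at most $C\|e\|_3$ in $\|\cdot\|_0$. Summation by parts gives
$$2|\langle b,u_jD_jb\rangle_0|\le\max|D_j^+u_j|\,\|b\|_0^2\le C\|e\|_3^2 .$$
This proves the first line of (12). The second follows from the product estimate with $s=3$ and $\|\Delta_he\|_3^2\le4dh^{-2}\mathsf D$. The third follows from the product estimate with $s=2$ and $\|\Delta_he\|_2^2\le\mathsf D$.

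## B PROOF OF THEOREM 1

An exact projection never increases the error. We show that the solver and meta-solver together almost retain this property when summed over a stage. In this appendix, $C$ denotes absolute constants.

### B.1 THE FILTER

Fix a stage, drop its index, and put $\kappa=m\alpha=a\delta\le1/4$. Let $z$ denote the delay, $(zu)^n=u^{n-1}$. A rational function $K(z)$ with no pole in the closed unit disk acts causally on sequences. By Parseval's identity and the triangle inequality,
$$\|Ku\|_{\ell^2}\le\|K\|_\infty\|u\|_{\ell^2},\qquad \|Ku\|_{\ell^2}\le\|K\|_{L^2}\|u\|_{\ell^1},$$
where the norms of $K$ are taken on the unit circle. These bounds hold for any Hilbert seminorm. By causality, they also hold when all sums stop at a common final time.

Define
$$H=\frac{1-z}{1-(1-\alpha)z},\qquad S=(1-(1-2\kappa)z)H^m,\qquad \Lambda=2(1-H^m)-\frac1m\sum_{j=1}^m(1-H^j).$$
If a sequence $u$ is fed into (6) from zero memory, the value of $x$ after the $j$th subtraction is $H^ju$. Just before $u^n$ is fed, $\sum_j\mu_j=u^n-(H^mu)^n$.

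From $(1-z)(1-H)=\alpha zH$ we obtain
$$(1-z)(1-H^j)=\alpha z\sum_{l=1}^jH^l,\qquad S=1-z+\kappa z(1-\Lambda). \tag{13}$$
On the unit circle, $|1-(1-\alpha)z|^2=\alpha^2+(1-\alpha)|1-z|^2$. Thus $|H|^j\le(1-\kappa)^{-1/2}\le2$ for $j\le m$. By (13), each $K\in\{\Lambda,1-H,\dots,1-H^m\}$ satisfies $|K|\le C\kappa/(\kappa+|1-z|)$. Also $|S|\le C(\kappa+|1-z|)$. Therefore
$$\|K\|_\infty\le C,\qquad\|K\|_{L^2}\le C\sqrt\kappa,\qquad\|(1-z)K\|_\infty\le C\kappa,\qquad\|\Lambda S\|_\infty\le C\kappa. \tag{14}$$

Shift time so that the stage begins at $n=0$. Its initialization then uses the steps $-\ell\le n<0$, where $\ell=4m/\alpha$. Let $M\ge0$ be a step such that the steps $0,\dots,M$ all use the solver of this stage. In filter expressions, the reference pressure $p$ is set to zero before time $-\ell$.

**Lemma 5.** *We have $\|(H^mp)^0\|\le2\cdot2^{-m}B$, and $\|(Sp)^n\|\le6\kappa2^{-m}B$ for $1\le n\le M$.*

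*Proof of Lemma 5.* Extend $p$ to times before $-\ell$ by the polynomial of degree at most $m$ that interpolates $p^{-\ell},\dots,p^{-\ell+m}$. Write the extended sequence as $\bar p=p+q$, where $q$ is supported before $-\ell$.

Since $\Omega\delta\le\alpha/2$, we have $\|((1-z)^j\bar p)^n\|\le B(\alpha/2)^j$ for $j\in\{m,m+1\}$ and all $n\le M$. The coefficients of $(1-(1-\alpha)z)^{-m}$ are nonnegative and sum to $\alpha^{-m}$. Hence
$$\|(H^m\bar p)^n\|\le2^{-m}B,\qquad\|(S\bar p)^n\|\le(\alpha/2+2\kappa)2^{-m}B .$$

Put $\varrho=(1-\alpha/2)^{-1}$. Newton's interpolation formula gives, for $t\ge1$,
$$\|q^{-\ell-t}\|\le B\sum_{j\ge0}\binom{t+j-1}{j}(\alpha/2)^j=B\varrho^t .$$
The absolute values of the Taylor coefficients of $H$, weighted by the powers of $\varrho$, sum to $1+\alpha\varrho/(1-(1-\alpha)\varrho)=3$. For $H^j$ the sum is therefore at most $3^j$. For $n\ge0$ and $j\le m$, it follows that
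$$\|(H^jq)^n\|\le3^m\varrho^{-\ell}B\le(3e^{-2})^mB\le2^{-m}B .$$
For $n\ge1$, (13) gives $(Sq)^n=\kappa\big((2H^m-\frac1m\sum_jH^j)q\big)^{n-1}$, which has norm at most $3\kappa2^{-m}B$. Subtracting $q$ from $\bar p$ proves the lemma. $\square$

### B.2 ENERGY PRODUCED IN ONE STAGE

Put $e^n=\hat v^n-v^n$, $g^n=\hat f^n-f^n$, and $R^n=F(\hat v^n)-F(v^n)$. The error before the pressure correction is $\tilde e^n=e^n+\delta(R^n+g^n)$, and
$$e^{n+1}=\tilde e^n-\delta G(\hat p^n-p^n). \tag{15}$$
Let $W=\{-\ell,\dots,M\}$, and let $\mathcal E$ be the maximum of $\|e^n\|$ over $n\le M+1$. Define $D\ge0$ by
$$D^2=\kappa\sum_W\|JR^n\|^2+\kappa^2\Big(\sum_W\|g^n\|\Big)^2+\chi\kappa^3\delta^{-2}|W|\,\mathcal E^2 .$$

**Lemma 6.** *If $\kappa/(c\delta)$ is below a sufficiently small absolute constant, then*
$$\sum_{n=0}^M\big(\|e^{n+1}\|^2-\|\tilde e^n\|^2\big)\le Cc^{-2}\big(D^2+\kappa|W|4^{-m}B^2\big).$$

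*Proof of Lemma 6.* On $\mathcal Q$ we use the seminorm given by $|u|^2=\delta^2\langle Xu,u\rangle\le c^{-2}\|u\|^2$.

*Step 1: the filtered pressure perturbation.* Let $b^n=A^{-1}G^*(R^n+g^n)$, so that $R^n+g^n=Gb^n+P(R^n+g^n)$. By (15), $P(e^{n+1}-e^n)=\delta P(R^n+g^n)$ at every step. Applying $J$ gives
$$b^n=JR^n+Jg^n-JP(e^{n+1}-e^n)/\delta .$$
Let $b_-$ and $b_+$ be the restrictions of $b$ to $[-\ell,-1]$ and $[0,M]$, extended by zero. Each is the sum of four sequences:

- the restriction of $JR$;
- the restriction of $Jg$;
- $(1-z)$ applied to the restriction of $(-JPe^{n+1}/\delta)_n$;
- a boundary correction with two entries, each of norm at most $\chi\mathcal E/\delta$.

Apply (14), using the $\ell^1$ norm for the second and fourth sequences. Since $\kappa|W|\ge\kappa\ell\ge1$, we obtain
$$\kappa\|Kb_\pm\|_{\ell^2}^2\le CD^2\qquad\text{for }K\in\{\Lambda,1-H,\dots,1-H^m\}. \tag{16}$$

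We also need one pointwise bound. Let $y=(1-H^m)b_-$. For $n\ge0$ we have $b_-^n=0$, so (13) gives $y^{n+1}-y^n=-\alpha\sum_j((1-H^j)b_-)^n$. Telescoping and (16) yield
$$\|y^0\|^2\le2\|y\|_{\ell^2}\Big(\sum_{n\ge0}\|y^{n+1}-y^n\|^2\Big)^{1/2}\le CD^2. \tag{17}$$

*Step 2: the guess.* Let $\pi^n=\hat p^n-p^n$ on $[0,M]$, and let $\pi^n=0$ elsewhere. By (3), $p^n=A^{-1}G^*(F(v^n)+f^n)$. The sequence fed into the memory is therefore $p+b_-+\pi$. Since $x$ is reset at the start of the stage,
$$\hat p^n-\theta^n=(S\pi)^n+\rho^n\qquad(0\le n\le M), \tag{18}$$
where
$$\rho^0=(H^mp)^0-y^0,\qquad\rho^n=(Sp)^n-\kappa(\Lambda b_-)^{n-1}\quad(n\ge1).$$
Set $\rho^n=0$ for $n<0$. Lemma 5, (16), and (17) give
$$\mathcal R:=|\rho^0|^2+\kappa^{-1}\sum_{n=1}^M|\rho^n|^2\le Cc^{-2}\big(D^2+\kappa|W|4^{-m}B^2\big). \tag{19}$$

*Step 3: the energy inequality.* Let $\vartheta^n=\theta^n-p^n$. By (15) and (2),
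$$\|\tilde e^n\|^2-\|e^{n+1}\|^2\ge2\delta\langle G^*e^{n+1},\pi^n\rangle=2\delta^2\langle X(\pi^n-\vartheta^n),\pi^n\rangle\ge|\pi^n|^2-|\vartheta^n|^2 .$$
By (13) and (18), $\vartheta^0=-\rho^0$, and for $n\ge1$,
$$\vartheta^n=(1-\kappa)\pi^{n-1}+\kappa\big((\Lambda\pi)^{n-1}-\rho^n/\kappa\big).$$
Write $|u|_M^2=\sum_{n=0}^M|u^n|^2$. Convexity of $|\cdot|^2$ and summation give
$$\sum_{n=0}^M\big(\|e^{n+1}\|^2-\|\tilde e^n\|^2\big)\le-\kappa|\pi|_M^2+2\kappa|\Lambda\pi|_M^2+2\mathcal R. \tag{20}$$

*Step 4: absorbing the memory term.* Let $Y=A^{-1}X$. Since $A\succeq I$,
$$|Yu|\le\|X^{1/2}A^{-1}X^{1/2}\|\,|u|\le(c\delta)^{-2}|u| .$$
The step before the stage is exact, so $G^*e^0=0$. Apply $A^{-1}G^*$ to (15) and use (2) and (18). On $[0,M]$ this gives
$$\pi=b_+-(1-z)Y(S\pi+\rho).$$
Multiply by $c\delta$, add $(1-z)\pi$ to both sides, and apply $\Lambda/(c\delta+1-z)$:
$$\Lambda\pi=\frac{(1-z)\Lambda}{c\delta+1-z}\,\pi+\frac{c\delta}{c\delta+1-z}\,\Lambda b_+-\frac{1-z}{c\delta+1-z}\,c\delta\,Y(\Lambda S\pi+\Lambda\rho).$$
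On the unit circle, $|c\delta+1-z|\ge\max\{c\delta,|1-z|\}$. Also, (14) gives $|\Lambda\rho|_M\le C\sqrt{\kappa\mathcal R}$, where we use the $\ell^1$ bound for the single entry $\rho^0$. Therefore
$$|\Lambda\pi|_M\le\frac{C\kappa}{c\delta}|\pi|_M+|\Lambda b_+|_M+\frac{C\sqrt{\kappa\mathcal R}}{c\delta}.$$
For small $\kappa/(c\delta)$, this and (16) imply
$$2\kappa|\Lambda\pi|_M^2\le\kappa|\pi|_M^2+Cc^{-2}D^2+C\mathcal R .$$
Substituting into (20) and using (19) proves the lemma. $\square$

### B.3 SUMMING OVER THE STAGES

*Proof of Theorem 1.* Return to the original time index. Let $\mathcal E_n=\max_{j\le n}\|e^j\|$ and $\mathcal G=\delta\sum_{n<N}\|g^n\|$. Fix $M<N$ and assume inductively that $\mathcal E_M\le r$.

At an exact step, $e^{n+1}=P\tilde e^n$, so $\|e^{n+1}\|\le\|\tilde e^n\|$. Apply Lemma 6 to the other steps up to $M$, stage by stage. If $W_i$ is the window of stage $i$ and $t_i=\delta|W_i|\le T$, that stage contributes at most
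$$\frac{C}{c_i^2}\Big[a_i\,\delta\sum_{W_i}\|JR^n\|^2+a_i^2\Big(\delta\sum_{W_i}\|g^n\|\Big)^2+\chi a_i^3t_i\,\mathcal E_{M+1}^2+a_it_i4^{-m}B^2\Big].$$

Each step lies in at most two windows. By (7), $a_i\ge2L$ and $\sum_ia_i^{-1}\le1$. Moreover, $a_it_i\le16m^2$ for $i<i_*$, and $a_{i_*}t_{i_*}\le4m\Omega T$. Thus (9) gives
$$\chi a_i^3t_i/c_i^2\le16\,C_0^{-2}(i_*+1-i)^{-2}.$$
For a sufficiently large absolute $C_0$, the hypothesis of Lemma 6 holds, and summing the contributions gives
$$\sum_{n\le M}\big(\|e^{n+1}\|^2-\|\tilde e^n\|^2\big)\le\frac\delta L\sum_{n\le M}\|JR^n\|^2+\frac14\big(\mathcal G^2+\mathcal E_{M+1}^2+T4^{-m}B^2\big). \tag{21}$$

On the other hand, (4) and $L\delta\le1/8$ give, for $n\le M$,
$$\|\tilde e^n\|^2-\|e^n\|^2\le L\delta\|e^n\|^2-\frac\delta L\|JR^n\|^2+3\delta\|g^n\|\|e^n\|+\delta^2\|g^n\|^2 .$$
Sum this and add (21). The terms with $JR^n$ cancel. Using $3\mathcal G\mathcal E_{M+1}\le\frac14\mathcal E_{M+1}^2+9\mathcal G^2$, we get
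$$\|e^{M+1}\|^2\le\|e^0\|^2+\tfrac{41}4\mathcal G^2+\tfrac14T4^{-m}B^2+\tfrac12\mathcal E_{M+1}^2+L\delta\sum_{n\le M}\mathcal E_n^2 .$$
The right-hand side is nondecreasing in $M$, so it also bounds $\mathcal E_{M+1}^2$. Hence
$$\mathcal E_{M+1}^2\le2\|e^0\|^2+21\mathcal G^2+T4^{-m}B^2+2L\delta\sum_{n\le M}\mathcal E_n^2 .$$
By the discrete Gronwall inequality, $\mathcal E_{M+1}$ is at most the right-hand side of (10), which is at most $r$. This closes the induction. $\square$

## C PROOFS FOR SECTION 3.2

### C.1 PROOF OF COROLLARY 2

(a) We may assume $s>1+d/2$. Take $m=\lceil s\log_2(1/h)\rceil$ and $\Omega=2\gamma m$. Theorem 1 applies for small $h$, and the last stage needs speed $O(m^3)$. By Example 1, when $\delta\asymp h$, $k$ sweeps have speed of order $k$ for Chebyshev and $\sqrt k$ for Jacobi. When $\delta\asymp h^2$, one Jacobi sweep has speed of order $1/h$.

(b) Let $v^n$ be the image under $P$ of the grid samples of $v(n\delta)$. Let $p^n$ be the samples of $p(n\delta)$ minus their mean, and define $f^n$ by (3). By Taylor expansion, the samples of $v$ and $\partial_tv$ have discrete divergence $O(h)$ in every norm $\|\cdot\|_s$. Applying $P$ therefore changes them by $O(h)$. Consequently $\|v^n\|_4$ is bounded, and $v^0$ and $f^n$ differ from the sampled data by $O(h)$ in $\|\cdot\|_3$. Condition (5) holds if $\sigma\le1/K$.

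Take $m=\lceil\log_2(1/h)\rceil$. In the analytic case, take $\Omega=2\gamma m$. Theorem 1 with $\chi=0$ gives error $O(h)$ at speed $O(m^2)$.

In the smooth case, assume $\varsigma<1$ and take $\Omega=h^{-\varsigma/2}$. Extend $p$ to a smooth function compactly supported in time. Multiply its Fourier transform in time by a smooth cutoff, dilated to equal one on $[-\Omega/2,\Omega/2]$ and vanish outside $[-\Omega,\Omega]$. The resulting $p_\Omega$ satisfies (8) with $B=O(1)$, by Bernstein's inequality. Also $\|p-p_\Omega\|_{C^4}=O(\Omega^{-s})$ for every $s$, uniformly in time. Replacing $p$ by $p_\Omega$ thus changes $f^n$ by $O(h)$, and the speed needed is $O(m\Omega)=O(h^{-\varsigma})$.

Finally, consider the analytic cases with $\delta\asymp h$. We have $i_*=O(m)$ and $n_ia_i\delta=8m^2$. By (9) and Example 1, each start-up stage uses $O(h^{-1}m^4)$ Chebyshev sweeps. Summing over the stages and using the count of exact solves in Section 2.2 proves the last claim. $\square$

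### C.2 PROOF OF THEOREM 3

*Upper bound.* Take $\Omega=m\max\{2,8/T\}$. Then (8) holds on $\mathcal C$ with $B=1$, and the start-up ends by time $T/2$, by (7). Each later step uses $O(m^2)$ Chebyshev sweeps, three further nearest-neighbor operations, and pointwise updates. We can therefore choose $m\asymp\sqrt k$ so that the simulator is $k$-local. The assumed range of $k$ ensures $L\le m\Omega\le1/(8\delta)$ and $\Gamma\sqrt T2^{-m}\le1/2$. Theorem 1 with $r=1$ shows that the simulator is $(\Gamma\sqrt T2^{-m},\Gamma)$-accurate.

*Lower bound.* We use a localized force that moves the whole fluid at once, and we make its past too small for a stable simulator to exploit.

Fix a smooth periodic $\zeta(x_1)\ge0$, supported in $|x_1|\le1/8$, with $\zeta\ge16$ on $|x_1|\le1/16$. Its grid mean satisfies $\bar\zeta\ge1$, and $\|\zeta\|_3\le Z$ for a constant $Z$. With $\mathbf e_1$ the first coordinate vector, we have $\zeta\mathbf e_1=\bar\zeta\mathbf e_1+Gq$ for some $q$ with $\|q\|_3\le Z$. Since $F$ vanishes on constant fields, every scalar function $\varphi$ gives a reference flow
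$$f^n=\varphi(n\delta)\zeta\mathbf e_1,\qquad p^n=\varphi(n\delta)q,\qquad v^n=\bar\zeta\mathbf e_1\,\delta\sum_{j<n}\varphi(j\delta).$$

Let $\tau=\delta\lfloor1/(8kh)\rfloor$. In the assumed range of $k$, we have $\tau\asymp1/k$ and $\tau\le\min\{1,T/2\}$. Put $t_0=T-\tau$ and $b^2=12Z\Gamma/\tau$, and choose
$$\varphi(t)=\eta\,\psi\big(b^2(t-t_0)\big),\qquad\psi(u)=\Big(\frac{\sinh\sqrt u}{\sqrt u}\Big)^4,\qquad\eta=\eta_0e^{-4b\sqrt{T+1}} .$$
The function $\psi$ is entire, and $|\psi(u)|\le e^{4\sqrt{|u|}}$. Cauchy's estimate gives $|\varphi^{(j)}|\le\eta_0j!$ on $[0,T]$. Hence the flow belongs to $\mathcal C$ for a small constant $\eta_0\le1$.

For $u\ge0$, we have $\psi(u)\ge1$ and $0\le\psi(-u)\le\min\{1,u^{-2}\}$. In particular, $|v^N|\ge\eta\tau$ at every grid point. Let $f_-$ agree with $f$ before time $t_0$ and vanish from then on. Then
$$\Gamma\delta\sum_n\|f_-^n\|_3\le\Gamma Z\eta\int_0^\infty\min\{1,(b^2u)^{-2}\}\,du=\frac{2\Gamma Z\eta}{b^2}=\frac{\eta\tau}6 .$$

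Consider a $k$-local, $(\epsilon,\Gamma)$-accurate simulator. Comparing with the zero flow gives $\|\hat v^N[f_-]\|_0\le\epsilon+\eta\tau/6$. Comparing with the flow above gives $\|\hat v^N[f]-v^N\|_0\le\epsilon$.

The strip $|x_1-1/2|\le1/8$ is at distance at least $1/4$ from the support of $\zeta$, while $kh\tau/\delta\le1/8$. By locality, the two outputs coincide on this strip. It contains at least one ninth of the grid points, so
$$\eta\tau/3\le2\epsilon+\eta\tau/6 .$$
Since $b=O(\sqrt k)$, we conclude that $\epsilon\ge\eta\tau/12\ge e^{-C\sqrt k}$. $\square$

### C.3 PROOF OF PROPOSITION 4

Write
$$S_h(z)=1-\sum_{j=1}^l\omega_jz^j=\sum_{j=0}^lb_j(1-z)^j,\qquad\sum_jb_j=1 .$$
By (5), $\delta\to0$ as $h\to0$. The Gram matrix of the time difference quotients of $p$ of orders $0,\dots,l$ converges to a positive definite matrix. The training loss is therefore comparable to $\sum_jb_j^2\delta^{2j}$. Comparing with the choice $(1-z)^l$ gives $b_j=O(\delta^{l-j})$ for $j<l$. Thus $S_h=(1-z)^l+O(\delta)$ on bounded sets.

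Let $A\phi=\lambda\phi$ and $\mu=\lambda/X(\lambda)$. By (1) and (2), the linearized scheme has a solution with $\hat p^n=z^{-n}\phi$ and $\hat v^n$ proportional to $z^{-n}G\phi$ whenever $z\ne0$ and
$$(1-z+\nu\delta\lambda z)\,S_h(z)=-\mu. \tag{22}$$

Fix a small $\mu_0>0$. For large $C$, the bound on the number of sweeps implies $\beta\ge4\pi^2/\mu_0$, with $\beta$ as in Appendix A. Also $\mu_0\beta\le3h^{-2}$. The eigenvalues $4h^{-2}\sin^2(\pi jh)$, for $1\le j\le1/(2h)$, start below $4\pi^2$, increase by factors of at most four, and reach $3h^{-2}$. One of them therefore lies in $[\mu_0\beta/4,\mu_0\beta]$. For this $\lambda$, (11) gives $\mu_0/4\le\mu\le50\mu_0$, and (5) gives $\nu\delta\lambda=O(\mu)$.

Put $\varepsilon=\mu^{1/(l+1)}$ and $z=1-\varepsilon w$. On $|w|\le2$, equation (22) becomes
$$w^{l+1}+1=O(\varepsilon^l)+O(\delta/\mu_0).$$
Choose first $\mu_0$ and then $h$ small. Rouché's theorem gives a root near $e^{i\pi/(l+1)}$. Since $l\ge2$, we can ensure that $\operatorname{Re}w\ge1/3$. Then
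$$|z|^2\le1-\tfrac23\varepsilon+4\varepsilon^2\le1-\varepsilon/3 .$$
As $\varepsilon$ is bounded below independently of $h$, this mode grows by a fixed factor at every step. $\square$
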